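# Joint Routing and Sensor Selection for Deadline Constrained Data Forwarding: Tight Ratios for Routing Trees and for Multipath Routing in Bipartite Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to choose sensors, routes and a schedule together so as to maximize a monotone submodular utility of the raw data that reach a sink by a deadline. We assume 1-hop interference and at most one packet per sensor. Zheng and Shroff treated a given routing tree and left the joint problem open. When the routes must form a tree, we show that the approximation threshold is $1-e^{-1/2}\approx 0.393$. In every network, any shortest path tree attains this ratio up to $\epsilon$, and exceeding it by $\epsilon$ is NP-hard even in bipartite networks. When each packet may take its own route, we show that the threshold in bipartite networks rises to $1-1/e\approx 0.632$, its value for single-hop networks. In this bipartite multipath setting we also obtain polynomial time approximation schemes for additive utility and for minimum delay data collection.**

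## I. Introduction

A sensor network that must report an event within a fixed time often cannot deliver every reading. It has to decide which sensors report, which routes their packets follow, and when each link is active. These decisions interact. The readings of nearby sensors overlap, so the value of a set of sensors is naturally a submodular function. The time needed to collect the set depends on the relays that its packets share.

Zheng and Shroff [1] formulated this problem for a routing tree that is built in advance, under the 1-hop interference model. For raw data forwarding, they proved that a greedy algorithm obtains $1/3$ of the best utility available on that tree. They observed that both the optimum and the guarantee depend on the shape of the tree, and they posed the joint optimization of the tree and the data collection as an open problem.

Routing matters because a relay spends two slots on each packet, while the sink spends one. The sink can therefore be kept busy only by alternating between two streams that avoid each other. Such streams may need long detours, and under a deadline a detour has a price.

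In this paper, we determine how much of this factor of two an efficient algorithm can recover. The answer depends on whether the routes must form a tree. Our main contributions, all for raw data forwarding in the model of [1], are as follows.

- For routing trees in an arbitrary network, we give a $(1-e^{-1/2}-\epsilon)$-approximation that works on any shortest path tree. We prove that a ratio of $1-e^{-1/2}+\epsilon$ is NP-hard, even in bipartite networks. For additive utility the threshold is $1/2$. This settles the approximability of the joint problem of [1] for data forwarding.
- For multipath routing in a bipartite network, we give a $(1-1/e-\epsilon)$-approximation that meets the deadline exactly. This is the best possible ratio, even for a star. For additive utility the ratio is $1-\epsilon$. In a general network, the same guarantees hold against all schedules that avoid links between nodes equally far from the sink.
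- For multipath routing in a bipartite network, we also give a $(1+\epsilon)$-approximation of the minimum delay for collecting a given set of packets. Shortest path trees guarantee a factor of 2 [2].

The last two results rest on a structural fact. In a bipartite network, the sets that can be collected in time are almost the independent sets of a matroid.

Section II reviews related work and Section III defines the problems. Sections IV and V treat routing trees and multipath routing, respectively. Section VI concludes, and the appendix proves the main scheduling lemma.

## II. Related Work

Most work on raw data collection minimizes the delay for a given set of packets. Under 1-hop interference, Florens, Franceschetti and McEliece [2] solve this problem on trees, and show that a shortest path tree loses at most a factor of 2 in a general graph. Gargano and Rescigno [3] give a polynomial time algorithm for general graphs in which every node holds exactly one packet. Revah and Segal [4] study rings, trees and grids. For omnidirectional interference, 4-approximations are known [5], [6]. None of these works selects sensors.

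Under a deadline, Alinia, Hajiesmaili and Khonsari [7] study tree construction for data aggregation and prove it NP-hard. Golin, Khodabande and Qin [8] prove hardness results for flows over time that must follow a tree, in networks with edge capacities and no interference. To our knowledge, no tight ratio was known for joint routing and selection in data forwarding.

We use several established tools. Submodular maximization is handled by the continuous greedy method [9], [10]. Our hardness proof combines Feige's theorem [11], [12] with a disjoint paths gadget in the style of [13], [14]; the new step is to chain the gadgets across many time scales. Our relaxation is a flow over time [15], and Lemma V.1 is a form of the known feasibility criterion for such flows [16]. The partition in Appendix A adapts ideas from the Suurballe–Tarjan algorithm [17] and from low-high orders [18]. The main new ingredient is the conversion of such a flow into an interference-free schedule with arbitrarily small loss.

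## III. System Model and Problem Formulation

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes and a sink $s_0$. Each node of a set $U\subseteq V\setminus\{s_0\}$ holds one packet. Time is slotted. A transmission moves one packet over one link, and transmissions in the same slot must not share a node. Nodes may store packets, and the sink does not transmit. The utility $f:2^U\to\mathbb{R}^+$ is normalized, nondecreasing and submodular, and is given by a value oracle.

A set $S\subseteq U$ is *feasible* if some schedule brings its packets to $s_0$ within $D$ slots. It is *tree-feasible* if this can be done with every transmission going from a node to its parent in some spanning tree rooted at $s_0$.

**Problem 1:** $\max f(S)$ s.t. $S$ is tree-feasible.

**Problem 2:** $\max f(S)$ s.t. $S$ is feasible.

An algorithm must also output the schedule. For a randomized algorithm, the ratio refers to the expected utility, and the deadline must always be met.

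**Hardness of the problems:** On a star, both problems impose only a cardinality constraint. Hence a ratio of $1-1/e+\epsilon$ is NP-hard for both [11].

TABLE I. Notation List

| Symbol | Meaning |
|---|---|
| $\ell(v)$ | Level of $v$, its hop distance from $s_0$ |
| $\sigma_v$ | $\lfloor (D-\ell(v))/2\rfloor+1$ |
| $U_t$ | $\{v\in U:\sigma_v\le t\}$ |

We discard from $U$ the nodes with $\ell(v)>D$. Note that
$$2\sigma_v-2\le D-\ell(v)\le 2\sigma_v-1 .$$

As in [2], it is convenient to reverse time, so that $s_0$ sends one packet to each node of $S$. We take this view everywhere except in Section IV-B. If a node $x$ sends or receives in slot $t$, we say that it is *active at offset* $t-\ell(x)$. Two transmissions conflict exactly when they make some node active at the same offset. The packet of $v$ is on time if $v$ receives it at offset at most $D-\ell(v)$.

**Lemma III.1.** *(a) A packet that reaches $v$ on time makes nodes active only at offsets at most $2\sigma_v$. Hence every feasible $S$ satisfies $|S\cap U_t|\le 2t$ for all $t$.*

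*(b) If $|S\cap U_t|\le t$ for all $t$, then $S$ is feasible on every shortest path tree.*

*Proof:* (a) Each hop takes at least one slot and raises the level by at most one. So the offsets at which a packet is received never decrease, and they are all at most $2\sigma_v-1$. The offset of a sender exceeds that of its receiver by at most one. In particular, $s_0$ sends the packet in one of the first $2\sigma_v$ slots.

(b) Sort $S$ by $\sigma_v$. Send the $k$-th packet in slot $2k-1$ and forward it without waiting. It uses only the offsets $2k-2$ and $2k-1$, and it arrives at offset $2k-2\le 2\sigma_v-2$. ■

By (b), all of $U$ can be collected when $D\ge 3n$, so we assume $D\le 3n$. We also need the following standard fact.

**Lemma III.2.** *If a random set $R\subseteq S$ contains each element of $S$ with probability at least $p$, then $\mathbb{E}f(R)\ge pf(S)$.*

*Proof:* Order $S$, and let $w_v$ be the marginal utility of $v$ with respect to its predecessors. Then $f(S)=\sum_{v\in S}w_v$, and submodularity gives $f(R)\ge\sum_{v\in R}w_v$. ■

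## IV. Data Forwarding over a Routing Tree

In this section, we study Problem 1. We give an algorithm that makes no attempt to optimize the tree (Section IV-A), and then show that its ratio cannot be improved (Section IV-B).

### A. Sensor selection on a shortest path tree

The sets in Lemma III.1(b) form a laminar matroid $\mathcal{M}$, whose polytope is $\{x\in[0,1]^U: x(U_t)\le t\ \forall t\}$. Let
$$\Pi=\{x\in[0,1]^U: x(U_t)\le 2t\ \ \forall t\}.$$
Let $F(x)$ be the expected utility of a set that contains each $v$ independently with probability $x_v$. We use two known results.

- Given a down-closed polytope $\Pi\subseteq[0,1]^U$ over which linear functions can be optimized, the measured continuous greedy algorithm with stopping time $\tau$ finds $x\in\tau\Pi$ with $F(x)\ge(1-e^{-\tau}-\epsilon)\max\{f(S):\mathbf{1}_S\in\Pi\}$ [10].
- Pipage rounding turns a point $x$ of a matroid polytope into an independent set of expected utility at least $F(x)$ [9].

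**Algorithm 1** Sensor selection on a shortest path tree

1. Build any shortest path tree.
2. Run measured continuous greedy on $\Pi$ with stopping time $1/2$ to obtain $x$.
3. Round $x$ to an independent set $S$ of $\mathcal{M}$.
4. **return** $S$, scheduled as in Lemma III.1(b).

**Proposition IV.1.** *In every network and for every fixed $\epsilon>0$, Algorithm 1 is a randomized $(1-e^{-1/2}-\epsilon)$-approximation to Problems 1 and 2. For additive $f$, a maximum weight independent set of $\mathcal{M}$ is a $1/2$-approximation.*

*Proof:* An optimal set $O$ of either problem has $\mathbf{1}_O\in\Pi$ by Lemma III.1(a), and $\frac12\Pi$ lies in the polytope of $\mathcal{M}$. Both claims follow. ■

### B. A matching hardness result

We use Feige's theorem [11] in the form given in [12, Proposition 3.2]. That statement covers $\beta$ up to any constant, and the bound is trivial for $\beta\ge\ln(1/\eta)$.

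**Lemma IV.1.** *For every $\eta\in(0,1/e)$, a CNF formula can be mapped in polynomial time to a set system and an integer $k$ with the following property. If the formula is satisfiable, $k$ sets cover all elements. Otherwise, for every $\beta$, any $\beta k$ sets cover at most a fraction $1-e^{-\beta}+\eta$ of the elements.*

**Theorem IV.1.** *For every $\epsilon>0$, it is NP-hard to approximate Problem 1 within $1-e^{-1/2}+\epsilon$, even when $G$ is bipartite and $f$ is a weighted coverage function. For bipartite $G$ and additive $f$, a ratio of $1/2+\epsilon$ is NP-hard.*

*Proof:* Fix an integer $r\ge3$. Let $\varphi$ be a CNF formula with $m$ clauses, and take the set system and the integer $k$ of Lemma IV.1 with $\eta=1/r$. We build $r$ groups of sensors. If $\varphi$ is satisfiable, one tree gives every group two streams. Otherwise, no tree gives two streams to more than one group. Below, an edge of length $q$ stands for a path of $q$ links whose interior nodes hold no packets.

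*The gadget.* There are nodes $y_0,\dots,y_m$, and one node for each occurrence of a literal. An occurrence in clause $c$ is joined to $y_{c-1}$ and $y_c$ by edges of length 1. A *clause path* goes from $y_0$ to $y_m$ along these edges, and so picks one occurrence in each clause.

There is also a chain of nodes $w_0,w_1,\dots$, with two paths from $w_{j-1}$ to $w_j$ for the $j$-th variable. One passes through all positive occurrences of the variable, and the other through all negative ones. The edges of these paths, called *variable edges*, have length $2m+1$. Let $a$ be their total length.

A path between the two ends of the chain that avoids all the nodes $y_c$ traverses one of the two paths of each variable. Regard the traversed literal as false. It follows that some such path is disjoint from some clause path if and only if $\varphi$ is satisfiable.

*The network.* For $i=1,\dots,r$, define
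$$E_i=1+a\sum_{j<i}Q_j,\qquad k_i=2krE_i,\qquad \tau_i=k_i+2E_i,\qquad Q_i=\tau_i+2 ,$$
and let $D=4(2m+1)Q_r$. These numbers are polynomial for fixed $r$.

The sink has two neighbors, $g$ and $b_1$. Gadget $i$ is a copy of the gadget with all lengths multiplied by $Q_i$. Its node $y_m$ is identified with $g$, its node $y_0$ is called $u_i$, and the ends of its chain are identified with nodes $b_{i+1}$ and $b_i$.

Group $i$ has one sensor for each set in each of $k_i/k$ disjoint copies of the set system. Each of these sensors has an edge of length $D-\tau_i-2mQ_i$ to $u_i$ and an edge of length $D-\tau_i$ to $b_i$. The utility is the sum, over the groups, of the fraction of the group's elements that are covered. All lengths other than those at the sink are even, so the network is bipartite.

*Satisfiable case.* In every gadget, take a clause path and a disjoint path along the chain. Together they form two branches, one through $g$ and one through $b_1$. In group $i$, choose $k_i$ sensors that cover everything, and attach half of them to $u_i$ and half to $b_i$. Extend the result to a spanning tree.

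The paths of group $i$ have at most $D-\tau_i+E_i$ links. Give its packets the $k_i$ arrival slots that follow slot $D-\tau_i+E_i$, using the even ones for the branch of $g$ and the odd ones for the other branch. The last of these slots is $D-E_i$, and $E_i>\tau_{i-1}$ for $i>1$, so all arrival slots are distinct. Let each packet travel without waiting. Arrivals in the same branch are at least two slots apart, so there is no conflict. The utility is $r$.

*Unsatisfiable case.* Consider any tree and schedule. Call a group *split* if its collected packets reach the sink through both $g$ and $b_1$. We claim that at most one group is split.

Every sensor edge is longer than $D/2$, so a collected packet uses only one of them. A packet of group $i$ that goes to $u_i$ then has at most $2mQ_i+\tau_i<(2m+1)Q_i$ slots left. It cannot traverse a variable edge of gadget $i$, so it follows a clause path to $g$. The packets of the group that go to $b_i$ all share the tree path from $b_i$. Hence, if group $i$ is split, the branch of $g$ contains a clause path of gadget $i$, and the other branch contains a path from $b_i$ to $b_1$ that avoids all sensors.

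Suppose that groups $i<j$ are both split. The path from $b_j$ to $b_1$ avoids $g$, so it crosses gadget $i$ from $b_{i+1}$ to $b_i$. It is disjoint from a clause path of that gadget. Then $\varphi$ is satisfiable, a contradiction. This proves the claim.

If group $i$ is not split, one neighbor of the sink receives and forwards all its collected packets, and does so in the slots $D-\tau_i,\dots,D$. So at most $\tau_i/2\le(1/2+1/r)k_i$ of its packets are collected. By Lemma IV.1 and the concavity of $1-e^{-\beta}$, the group contributes at most $1-e^{-1/2-1/r}+1/r$. The total utility is thus at most $r(1-e^{-1/2})+3$. Taking $r>3/\epsilon$ proves the first statement.

For additive utility, take $k=1$ and let group $i$ consist of $k_i$ sensors of weight $1/k_i$. The optimum is $r$ in the first case and at most $r/2+2$ in the second. ■

## V. Multipath Data Forwarding

In this section, we study Problem 2 in a bipartite network. We relax the feasible sets to a matroid (Section V-A), state that the relaxation is almost exact (Section V-B), and derive the algorithms (Sections V-C and V-D).

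### A. A matroid relaxation

The relaxation counts time in *periods*, each standing for two slots. We define it for any digraph with nonnegative integer arc costs, a source $s_0$ with no entering arcs, and positive integer deadlines $\sigma_v$.

**Definition V.1.** *A **timed walk** is a sequence of visits $(x_0,j_0),\dots,(x_k,j_k)$ such that each $(x_{i-1},x_i)$ is an arc and $j_i\ge j_{i-1}+\mathrm{cost}(x_{i-1},x_i)$. It is **strict** if equality always holds. A **plan** for a set $X$ gives each $v\in X$ a timed walk from $s_0$ to $v$ with $j_0\ge1$ and $j_k\le\sigma_v$. Over all the walks, each visit $(x,j)$ may occur at most once if $x\ne s_0$, and at most twice if $x=s_0$. The plan is strict if all its walks are.*

We call $j_0$ the *emission* period of the packet. Let $d(v)$ be the least cost of a path from $s_0$ to $v$. Let $\delta(v,w)$ be the least total cost of two paths from $s_0$, one to $v$ and one to $w$, that share only $s_0$; it is $\infty$ if there are none. Define
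$$o(Y)=\max\Big\{0,\ \max_{v\in Y}\big(\sigma_v-d(v)\big),\ \max_{v,w\in Y}\big(\sigma_v+\sigma_w-\delta(v,w)\big)\Big\}.$$

**Lemma V.1.** *The sets that have a plan form a matroid, in which $X$ has rank $\min_{Y\subseteq X}\big(|X\setminus Y|+o(Y)\big)$. In particular, $X$ has a plan if and only if $|Y|\le o(Y)$ for all $Y\subseteq X$. In that case it has a strict plan, which can be found in time polynomial in the size of the digraph and the largest deadline.*

*Proof:* Plans are integral flows in the time-expanded network on the pairs $(x,j)$, where each $v\in X$ absorbs one unit by period $\sigma_v$. The sets that can be served therefore form a gammoid [19]. By the max-flow min-cut theorem, the rank of $X$ is $\min_{Y\subseteq X}(|X\setminus Y|+\mu(Y))$. Here $\mu(Y)$ is the maximum flow when each node of $Y$ may absorb any amount.

Ford and Fulkerson [15] proved that the maximum flow from a source to a target in the periods $1,\dots,Z$, with or without waiting, equals the maximum of $Z|x|-\mathrm{cost}(x)$ over static flows $x$. Take $Z=\max_v\sigma_v$, and join each $v\in Y$ to a new target by an arc of cost $Z-\sigma_v$. Some optimal static flow is integral, and consists of at most two paths that share no node other than $s_0$ and the target. Hence $\mu(Y)=o(Y)$, with or without waiting. ■

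In a bipartite network, every link joins consecutive levels. We turn $G$ into a digraph by giving cost 0 to each arc that leads away from the sink and cost 1 to each arc that leads toward it. Arcs into $s_0$ are omitted. Then $d(v)=0$ for all $v$.

**Lemma V.2.** *In a bipartite network, every feasible set $S$ has a plan for the deadlines of Table I.*

*Proof:* Take a schedule that moves only the packets of $S$. Let a node $x\ne s_0$ receive in the slots $r_1<\dots<r_k$ and send in the slots $t_1<\dots<t_k$, where we add a fictitious last slot $t_k=D+1$ if $x\in S$. Then $r_i<t_i$. Matching the $i$-th reception with the $i$-th sending at every node decomposes the schedule into walks from $s_0$, one to each node of $S$.

Put $c_1=r_1$ and $c_i=\max(r_i,c_{i-1}+2)$. Then $c_i=r_h+2(i-h)$ for some $h\le i$. The $2(i-h+1)$ slots $r_h,\dots,r_i,t_h,\dots,t_i$ are distinct and lie in $[r_h,t_i]$. Hence $r_i\le c_i<t_i$.

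Assign the $i$-th visit of $x$ to period $\lfloor(c_i-\ell(x))/2\rfloor+1$. Distinct visits of $x$ get distinct periods. Along a walk, $c$ grows by at least 1 per hop, so $c-\ell$ grows by at least twice the cost of the arc. The last visit of the walk to $v$ has $c\le D$, so its period is at most $\sigma_v$. Finally, assign a sending of $s_0$ in slot $t$ to period $\lceil t/2\rceil$, which is at most the period of the next visit. ■

### B. From plans to schedules

A plan lets the sink emit two packets at the same instant, which a schedule cannot do. One stream cannot simply be shifted by a slot, because the two streams may use the same relays in consecutive periods. The following lemma is our main technical result.

**Lemma V.3.** *For every integer $M\ge2$ there is an integer $B=O(M^3)$, $B\ge2$, with the following property. Let $G$ be bipartite, and let $S$ have a plan for arbitrary deadlines $\sigma_v$. Then there is a partition $S=S_0\cup\dots\cup S_{M-1}$ and, for each $r$, a schedule that delivers the packet of every $v\in S\setminus S_r$ at offset at most*
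$$2(1+1/M)\,\sigma_v+B .$$
*These schedules use only positive offsets, and can be computed in time polynomial in $n$, $M$ and $\max_v\sigma_v$.*

*Proof sketch:* We partition the network into classes, such that two disjoint paths into the same class are expensive. An exchange argument cuts time into segments, in each of which only one class needs two streams. Within a segment, the rest of the network is replaced by two disjoint trees, and the packets are routed again. Whenever two packets are then emitted together, one of them starts with a long stretch inside its tree, or ends there. It leaves the sink one slot early and gives the slot back along that stretch. The full proof is in the appendix.

### C. Sensor selection with multipath routing

The additive term $B$ matters only for nodes with small $\sigma_v$. By Lemma III.1(a), a feasible set has few such nodes, so we can enumerate them. For a set of constant size, a minimum delay schedule can be found in polynomial time by breadth-first search over the positions of its packets.

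**Algorithm 2** Sensor selection with multipath routing

Input: bipartite $G$, $f$, $D$, and an integer $M\ge8$

1. $h_0\leftarrow0$, and $h_{i+1}\leftarrow M(h_i+B)$ for $0\le i<M$.
2. **for** each $0\le i<M$ and each feasible $A\subseteq U_{h_i}$ with $|A|\le2h_i$ **do**
   - Give each $v\in U\setminus U_{h_{i+1}}$ the deadline $\sigma'_v=\lfloor(1-2/M)\sigma_v\rfloor$.
   - Among the sets $X\subseteq U\setminus U_{h_{i+1}}$ that have a plan for $\sigma'$, approximately maximize $f(A\cup X)-f(A)$.
   - Apply Lemma V.3 to $X$, and choose $r$ to maximize $f(A\cup(X\setminus X_r))$.
   - Combine a schedule for $A$ with the schedule for $X\setminus X_r$ delayed by $2h_i$ slots.
3. **return** the best solution found.

The maximization is over a matroid, by Lemma V.1. We use the randomized $(1-1/e)$-approximation of [9] for monotone submodular functions, or the exact greedy algorithm if $f$ is additive.

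**Theorem V.1.** *In bipartite networks, for every fixed $\epsilon>0$, Problem 2 has a randomized polynomial time $(1-1/e-\epsilon)$-approximation. For additive $f$, it has a deterministic polynomial time $(1-\epsilon)$-approximation.*

*Proof:* Let $\eta=1/M$. Algorithm 2 runs in polynomial time for fixed $M$.

We first check feasibility. By Lemma III.1(a), the schedule for $A$ uses offsets at most $2h_i$. The delayed schedule uses larger offsets, so the two do not conflict. For $v\in X\setminus X_r$ we have $\eta\sigma_v\ge h_i+B$, so its packet arrives at offset at most
$$2h_i+2(1+\eta)(1-2\eta)\sigma_v+B\ \le\ 2\sigma_v-B\ \le\ D-\ell(v).$$

We next bound the utility. Let $O$ be optimal. The $M$ sets $U_{h_{i+1}}\setminus U_{h_i}$ are disjoint. By Lemma III.2, there is an $i$ such that $A=O\cap U_{h_i}$ and $O'=O\setminus U_{h_{i+1}}$ satisfy $f(A\cup O')\ge(1-\eta)f(O)$. The algorithm tries this pair $(i,A)$. Write $g(X)=f(A\cup X)-f(A)$.

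Let $o'$ be the function $o$ for the deadlines $\sigma'$. We have $\sigma'_v\ge(1-3\eta)\sigma_v$ and $o(Y)\ge\max_{v\in Y}\sigma_v$. Lemmas V.1 and V.2 then give, for all $Y\subseteq O'$,
$$o'(Y)\ \ge\ (1-6\eta)\,o(Y)\ \ge\ (1-6\eta)|Y| .$$
So every $X\subseteq O'$ has rank at least $(1-6\eta)|X|$ in the matroid for $\sigma'$. By Edmonds' description of the matroid polytope [19], the vector $(1-6\eta)\mathbf{1}_{O'}$ is a convex combination of independent sets. By Lemma III.2, one of them has value at least $(1-6\eta)g(O')$.

Removing the best choice of $X_r$ keeps a fraction $1-\eta$ of $g(X)$, again by Lemma III.2. The expected utility is therefore at least
$$f(A)+(1-1/e)(1-7\eta)\,g(O')\ \ge\ (1-1/e)(1-8\eta)f(O).$$
For additive $f$, the factor $1-1/e$ is absent. Taking $M\ge8/\epsilon$ completes the proof. ■

*Remark:* In an arbitrary network, deleting the links between nodes of equal level leaves a bipartite network with the same levels. Theorem V.1 therefore holds in every network against the best schedule that avoids such links. This includes all schedules in which every packet follows some shortest path.

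### D. Minimum delay data forwarding

**Theorem V.2.** *In bipartite networks with multipath routing, for every fixed $\epsilon>0$, the minimum delay $L$ for collecting a given set $S$ of nodes, each holding one packet, can be approximated within $1+\epsilon$ in polynomial time.*

*Proof:* Take $M\ge\max(2,4/\epsilon)$ and $\eta=1/M$. If $|S|<M(B+3)$, use exhaustive search. Otherwise $B+3\le\eta L$, because $L\ge|S|$.

Find the least $D\ge\max_{v\in S}\ell(v)$ for which $S$ has a plan. Then $D\le L$ by Lemma V.2. Apply Lemma V.3, and choose $r$ with $|S_r|\le\eta|S|$. Send the packets of $S_r$ first, two slots apart on a shortest path tree, and delay the schedule for $S\setminus S_r$ by $2|S_r|$ slots. Every packet $v$ arrives by slot
$$\ell(v)+2\eta L+(1+\eta)(D-\ell(v)+2)+B\ \le\ (1+4\eta)L .\qquad■$$

### E. Discussion

We did not determine the threshold of Problem 2 in non-bipartite networks. It lies between $1-e^{-1/2}$ and $1-1/e$. The obstacle is that a link within a level delays a packet by half a period, and our relaxation has no room for this. We also note that the exponent in the running time of Algorithm 2 grows quickly with $1/\epsilon$, because of the enumeration of $A$.

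## VI. Conclusion

We have studied joint routing, scheduling and sensor selection for deadline constrained data forwarding under 1-hop interference. If the routes must form a tree, the approximation threshold is $1-e^{-1/2}$, and any shortest path tree attains it. If they need not, the threshold in bipartite networks is $1-1/e$. In these networks, the whole loss relative to single-hop sensor selection is thus caused by the tree requirement.

## VII. Appendix: Proof of Lemma V.3

We use the constants
$$K=2M+1,\quad \theta=2K,\quad W=4M(K+1),\quad b=\theta+W+2,\quad \Lambda=2bM,\quad B=7\Lambda .$$
A *parent* of a node is a neighbor one level closer to $s_0$. An *entry* of a set $C$ is a node of $C$ with a neighbor outside $C$.

### A. An ordered partition of the network

**Lemma A.1.** *One can compute in polynomial time a partition of $V\setminus\{s_0\}$ into classes, ordered from left to right, and a root $z_C$ in each class $C$, such that:*

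1. *Every node of $C$ is reached from $z_C$ by a path of cost 0 inside $C$.*
2. *There is a path of cost at most $\theta$ from $s_0$ to $z_C$ whose interior nodes lie in classes to the left of $C$, and another whose interior nodes lie in classes to the right.*
3. *If two paths from $s_0$ to $C$ have total cost at most $\theta$ and share no node outside $C\cup\{s_0\}$, then both contain $z_C$.*

*Proof:* We proceed in rounds $0,\dots,\theta$. After round $i$, property 1 holds, and property 2 holds with the bound $i$. By property 1, the root is the unique node of least level in its class.

In round 0, each neighbor of $s_0$ starts a class as its root, and these classes are ordered arbitrarily. The other nodes are processed by increasing level, with the following rule.

> If all parents of $v$ lie in one class, $v$ joins that class. Otherwise $v$ starts a new class, placed anywhere between two classes that contain parents of $v$.

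Property 1 is clear, and property 2 follows by induction on the order in which the classes are created.

In round $i\ge1$, each class $C$ is replaced in the order by a list of subclasses. The list starts as $\{z_C\}$, and the other nodes $v\in C$ are processed by increasing level. Each of them has a parent in $C$ and is not adjacent to $s_0$. If $v$ is not an entry of $C$, we apply the rule above. If $v$ is an entry, it starts a new subclass. This subclass goes to the left end of the list if $v$ has a neighbor in a class to the left of $C$, and to the right end otherwise.

Property 1 is again clear. For property 2, the node $z_C$ keeps its paths. Any other new root has, on each side, either a parent in a subclass of $C$ created earlier or a neighbor outside $C$. Such a parent is reached from that side at cost at most $i$, by induction, and one arc of cost 0 completes the path. Such a neighbor is reached from that side at cost at most $i-1$, and one arc of cost at most 1 completes the path.

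For property 3, let $C_0\supseteq\dots\supseteq C_\theta=C$ be the classes containing $C$ after each round, and put $C_{-1}=V$. A node of $C_i$ other than its root has all its neighbors in $C_{i-1}$ and all its parents in $C_i$. So an arc that enters $C_i$ away from the root has cost 1, and its tail lies in $C_{i-1}\setminus C_i$. These arcs are distinct for distinct $i$. Since the total cost is at most $\theta$, there is an $i$ for which both paths enter $C_i$ at its root. This shared node must lie in $C$, where it has least level. Hence it is $z_C$. ■

### B. Cutting time into segments

We identify a packet with its destination. A *loose plan* gives each $v\in S$ an emission period $e_v\ge1$, a label *main* or *side*, and a timed walk to $v$. The walk starts at an entry of the class of $v$ and stays in that class. Let $a_v$ be its last period. We require the following.

- $a_v\le\sigma_v+\Lambda$, and no visit $(x,j)$ occurs twice over all the walks.
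- The walk of a main packet starts in period $e_v$ or later. The walk of a side packet starts in period $e_v+\Lambda$ or later.
- Each period has at most two emissions, and at most one main emission per class.

A loose plan exists. Indeed, take the given plan, keep the emissions, and label all packets side. Keep the part of each walk from its last entry into its class onward, and delay that part by $\Lambda$ periods.

The *span* of $v$ is $[e_v,a_v]$. The packet is *prompt* if $a_v=e_v$, in which case it is main, and *slow* otherwise. A class $C$ is *loaded* at $t$ if some $v\in S\cap C$ has $e_v<t\le a_v$.

If no walk in $C$ uses period $t$, we can *make $v\in S\cap C$ prompt at $t$*. This means that we give it a main emission at $t$ and a path of cost 0 from $z_C$, traversed within period $t$. Note that $z_C$ is an entry.

**Lemma A.2.** *One can compute in polynomial time a loose plan in which, for all $C$ and $t$:*

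*(a) if $C$ has a side emission at $t$, then it has a main emission at $t$;*

*(b) if a slow main packet of $C$ is emitted at $t$, then $C$ is loaded at $t$;*

*(c) if $C$ is loaded at $t$, then it has a main emission at $t$.*

*Proof:* Let $\Phi$ be $\sum_v(a_v-e_v)$ plus the number of side packets. This is a polynomially bounded nonnegative integer, so it suffices to decrease it whenever a condition fails.

If (a) fails, relabel the packet as main. If (b) fails, no other walk in $C$ uses period $t$, so we make the packet prompt at $t$.

Suppose that (a) and (b) hold, and let $t$ be the earliest period at which (c) fails, say for $C$. We use an operation that applies at any period $t'$ at which $C$ is loaded and has no main emission. Choose $v$ in $C$ with $e_v<t'\le a_v$, and follow a path of cost 0 from $z_C$ to $v$.

- If no visit $(x,t')$ on this path is in use, give $v$ this path in period $t'$, and put $w=v$.
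- Otherwise, let $(x,t')$ be the first such visit, and let it belong to the walk of $w$. Replace the earlier part of that walk by the path from $z_C$ to $x$ in period $t'$. Here $e_w<t'$, since a packet of $C$ emitted at $t'$ is side and has not yet started.

In both cases, replace the emission of $w$ by a main emission at $t'$. This decreases $\Phi$ and frees an emission at a period before $t'$.

Apply the operation at $t$, and let it free an emission at $t_1<t$. If that emission was main, then by (b) the class $C$ is loaded at $t_1$ by a packet that we have not changed. It now has no main emission there, so we apply the operation at $t_1$. The periods decrease, so we eventually free a side emission, at some $t^*<t$. Overall, one emission has moved from $t^*$ to $t$.

If period $t$ originally had at most one emission, we are done. Otherwise, let $u$ be a packet originally emitted at $t$. By (a), its class $C'$ differs from $C$. Also by (a), both original emissions at $t^*$ belonged to $C$. Since (c) holds at $t^*$, the class $C'$ is not loaded at $t^*$, and so no walk in $C'$ uses that period. We make $u$ prompt at $t^*$. This restores the bound of two emissions at $t$ without increasing $\Phi$. ■

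Fix such a loose plan. By (a) and (c), a class has a main emission in every period of the span of each of its packets. Merge the spans of the slow packets of $C$ whenever they share a period, and call the resulting intervals the *epochs* of $C$.

The class $C$ is not loaded in the first period of an epoch. By (b), a slow packet emitted there is side. So the epoch has more than $\Lambda$ periods, and both emissions in its first period belong to $C$. It follows that epochs of different classes are disjoint, since otherwise the first period of the later one would have a third emission.

Cut each maximal interval outside the epochs, up to the last arrival, into *windows* of $\Lambda$ periods, of which the last may be shorter. Epochs and windows are called *segments*. They have the following properties.

- The span of every packet lies in one segment.
- All packets emitted in a window are prompt. In an epoch of $C$, the packets of other classes are prompt.
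- Of any two consecutive segments, at least one has $\Lambda$ or more periods.

### C. Routing a segment through two trees

Consider a segment with periods $p+1,\dots,p+m$, and let $X$ be the set of packets emitted in it. For $v\in X$, put $g_v=a_v$ in an epoch and $g_v=p+m$ in a window. In both cases,
$$p<g_v\le p+m,\qquad g_v\le\sigma_v+2\Lambda .$$

In an epoch, let $C$ be its class. In a window, let $C$ be the leftmost class that, together with the classes to its left, contains at least half of $X$. Write $z=z_C$, and let $L$ and $R$ be the unions of the classes to the left and to the right of $C$. In a window, $|X|\le2m$, and each of $L$, $C$ and $R$ contains at most $m$ nodes of $X$.

We build a digraph $H$ as follows.

- The source has arcs of cost 0 to two new nodes $s_L$ and $s_R$, which stand for the sink.
- $T_L$ is a tree of least-cost paths from the sink in $G[L\cup\{s_0\}]$, rooted at $s_L$. The tree $T_R$ is defined likewise. By Lemma A.1, their paths have cost at most $\theta$.
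- Each tree has exactly one arc to $z$, namely the last arc of the corresponding path in Lemma A.1(2). So each tree reaches $z$ at cost at most $\theta$.
- All arcs of $G$ with head in $C\setminus\{z\}$ are included.

No arc of $H$ leaves $C$. A *route* is a tree path from $s_L$ or $s_R$ followed by one arc into $C$. It is *short* if it has at most $K$ arcs. There are two cases.

*Case 1:* One of the trees has no short route.

*Case 2:* Both trees have a short route. Any two short routes in different trees have total cost at most $2K=\theta$. By Lemma A.1(3), the short routes are therefore exactly the two routes to $z$. In this case we raise the costs of the two arcs into $z$ so that both routes cost exactly $\theta$. In a strict plan, two packets emitted in the same period then cannot both take a short route.

**Lemma A.3.** *The set $X$ has a strict plan in $H$ for the deadlines $\hat\sigma_v=g_v-p+\theta+1$.*

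*Proof:* In $H$ we have $d(v)\le\theta$ for every $v$. If $v$ and $w$ lie in different sets among $L$, $C$ and $R$, then $\delta(v,w)\le2\theta$, because $C$ can be reached through either tree.

Suppose next that $v,w\in C$ are reached from entries by two disjoint paths inside $C$, of total cost $c$. We claim that $\delta(v,w)\le c+2\theta+1$ in $H$. Follow a path of cost 0 from $z$ toward $v$ until it first meets one of the two paths, and use it to replace the earlier part of that path. Now one path starts at $z$. The other starts at an entry different from $z$, which one of the trees reaches at cost at most $\theta+1$. The other tree reaches $z$ at cost at most $\theta$. This proves the claim.

We check the criterion of Lemma V.1 for a nonempty $Y\subseteq X$. In a window, if $Y$ lies in one of $L$, $C$ and $R$, then $|Y|\le m\le o(Y)$. Otherwise $|Y|\le2m\le o(Y)$.

In an epoch, consider an auxiliary digraph $N$. It has the arcs of $G$ inside $C$, two new nodes $x_1$ and $x_2$, and the following arcs of cost 0: from the source to $x_1$ and $x_2$, from both of these to every entry of $C$, and from $x_2$ to every node of $X\setminus C$.

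Every period of the epoch has a main emission of $C$. Send that packet through $x_1$, and the other packet, if there is one, through $x_2$. After subtracting $p$ from all periods, the loose plan gives a plan for $X$ in $N$ with the deadlines $g_v-p$. Hence $|Y|\le o_N(Y)$.

Two nodes outside $C$ have $\delta=\infty$ in $N$. By the bounds above, passing from $N$ to $H$ raises $d$ by at most $\theta$ and $\delta$ by at most $2\theta+1$. Each deadline grows by $\theta+1$. Thus $o_H(Y)\ge o_N(Y)\ge|Y|$. ■

Fix this strict plan for every segment. Let $S_r$ be the set of packets whose emission period, in the strict plan of their segment, is congruent to $r$ modulo $M$. From now on we fix $r$ and delete the packets of $S_r$.

### D. Scheduling a segment

**Lemma A.4.** *The packets of $X\setminus S_r$ have a schedule that uses only offsets in $[1,2(m+b)]$ and delivers each $v$ at offset at most $2(g_v-p+b)$.*

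*Proof:* In the *nominal timing* of a strict walk, the transmission that leaves the visit $(x,j)$ takes place in slot $2j+1+\ell(x)$. Here $s_L$ and $s_R$ are the sink and have level 0. For the arc costs of $G$, a visit $(x,j)$ then receives at offset $2j$ and sends at offset $2j+1$. So the only conflicts occur at the sink, which may emit one packet into each tree in the same period.

Call a period *busy* if it has an emission, and *idle* otherwise. After the deletion of $S_r$, every $M$-th period is idle.

*Advancing a tree.* Suppose that every maximal run of busy periods has at most $K-1$ periods, and that no packet of a tree $T\in\{T_L,T_R\}$ takes a short route. For the packet emitted into $T$ in the $i$-th period of a run, perform its first $K-i$ transmissions one slot early, or all of them if there are fewer. This affects only the sink and the nodes of $T$. In period $e$, the sink now uses slot $2e$ for $T$ and slot $2e+1$ for the other tree.

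Consider a node of $T$ at depth $k\ge1$. A packet emitted in period $e$ can visit it only in period $j=e+c$, where $c$ is the cost of its tree path. The visit uses offsets in $\{2j-1,2j,2j+1\}$. So a conflict can involve only the $i$-th and $(i+1)$-th periods of a run, at the one offset that their ranges share. The earlier packet uses this offset only if its $(k+1)$-th transmission is not early, that is, if $k\ge K-i$. The later packet uses it only if its $k$-th transmission is early, that is, if $k\le K-i-1$. Hence there is no conflict.

*Case 1.* Use the nominal timing, and advance a tree that has no short route.

*Case 2.* Split each walk into a *prefix* and a *remainder*. The prefix ends when the walk first reaches $z$, a tree node of depth $K$, or its last visit. Execute the remainders in the nominal timing, delayed by $W$ periods. They involve neither the sink nor the arcs into $z$, so they do not conflict with each other.

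We reschedule the prefixes. In each busy period, at most one packet takes a short route. Say that the period has type L if no packet takes the short route of $T_L$, and type R otherwise. Divide the periods into blocks of $W$, and rearrange each block in the following order: the periods of type L, then $K+1$ idle periods, then the periods of type R, then the remaining idle periods. Within each type, insert one idle period after every $K-1=2M$ busy ones. The insertions use at most $W/(2M)$ idle periods, and a block has at least
$$W/M=W/(2M)+2(K+1)$$
of them. So at least $K+1$ idle periods are left for the end of the block.

Execute each prefix from its new emission period, in the nominal timing for the arc costs of $G$. Advance $T_L$ in the periods of type L, and $T_R$ in those of type R. Within one type in one block, only the tree that is not advanced sends packets to $z$, and these arrive in distinct periods. So there is no conflict there. A prefix has cost at most $K$, so the gaps of $K+1$ idle periods exclude conflicts between different types or blocks.

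The only nodes involved in both prefixes and remainders are $z$ and the tree nodes of depth $K$. In prefixes they only receive, and at even offsets, since neither a $K$-th transmission nor a transmission to $z$ is early. In remainders they only send, at odd offsets. So prefixes and remainders do not conflict. Each prefix is delayed by fewer than $W$ periods relative to the plan, so it ends before its remainder starts.

In both cases, the packet of $v$ uses offsets in $[1,2(\hat\sigma_v+W)+1]$. The lemma follows, since $2(\hat\sigma_v+W)+1<2(g_v-p+b)\le2(m+b)$. ■

### E. Joining the segments

Let the $k$-th segment start after period $p$, and delay its schedule by $2p+2b(k-1)$ slots. By Lemma A.4, different segments then use disjoint ranges of positive offsets, so the combined schedule has no conflict.

One of any two consecutive segments has at least $\Lambda$ periods, so $k\le2p/\Lambda+2$. A packet $v$ of the $k$-th segment therefore arrives at offset at most
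$$2g_v+2bk\ \le\ 2(1+1/M)\,g_v+4b\ \le\ 2(1+1/M)\,\sigma_v+7\Lambda .$$
This proves Lemma V.3. ■
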